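# A Short Proof of Almost Sure Feature Selection for Online Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Heterogeneity-Sensitive Bandit (HSB) of Chi, Lin and Ing groups users by the features that a logistic information criterion selects for each item. The central theorem behind it says that the selection is almost surely correct from some round on. We prove this theorem from one scalar martingale inequality, one cut of the sample path and one Taylor expansion, without estimating any regression coefficient. We then derive the regret bound of HSB with its original constants. The original proofs assert that every item's sample grows without bound. We verify this for the default confidence width and items that stay available. For the width used in the regret theorem it can fail, and we show that this theorem is false as printed. The bound holds whenever the samples do grow, and it holds for arbitrary available sets once one scheduling rule is changed.

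## 1 INTRODUCTION

A recommender system that meets most visitors only once has to learn from other, similar visitors. Which visitors count as similar depends on the item, and usually on only a few recorded features. HSB [Chi et al., 2019], whose paper we call CLI below, selects these features for each item and computes upper confidence bounds (UCBs) within the resulting user groups.

The selection is repeated at every round, on data shaped by earlier selections. The key result of CLI (Theorem 1, through its general form, Theorem 3) is that with probability one only finitely many selections are wrong. Its proof has four stages:

1. An eigenvalue bound, obtained from a drift estimate, an auxiliary doubly indexed process and a double sum split into three ranges.
2. An almost sure rate for the maximum likelihood estimator (MLE).
3. A bound on the gradient at a restricted MLE.
4. Separate expansions at the MLE for relevant and irrelevant features.

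We replace the first stage by one observation. At the last stored observation that was not forced, the design matrix passed the algorithm's own eigenvalue test, and every user stored since then is a fresh random draw.

We replace the other three stages by one inequality. Expanding the log-likelihood $L$ of $n$ observations at the *true* parameter $\beta^*$ gives, for all large $n$ and all $\beta$ in the parameter set,

$$L(\beta)-L(\beta^*)\le C\log n-cn\|\beta-\beta^*\|^2 .$$

Deleting an irrelevant feature therefore costs $O(\log n)$, deleting a relevant one costs order $n$, and the penalty lies between the two. The whole argument consists of Lemmas 1 and 2 and the proof of Theorem 3. Its only probabilistic inputs are Hoeffding's lemma and Ville's inequality.

The same martingale inequality gives the regret bound (Theorem 2 of CLI). That statement needs a correction, which we make in Section 4 and justify in Section 5.

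### 1.1 RELATED WORK

We know of no proof of the HSB guarantees other than that of CLI. The closest selection theorems for generalized linear models are those of [Qian and Wu, 2006] and [Yang et al., 2019]. Like CLI, they first establish an almost sure rate for the MLE, in their case a law of the iterated logarithm. They permit smaller penalties than we do, but they assume a well-behaved design, whereas here this must be derived from the sampling rule. For random designs, [Pötscher, 1989] treats selection in linear regression, and [Chen et al., 1999] treat estimation in generalized linear models under an eigenvalue condition. For convex parameter sets, the likelihood ratio bound of [Lee et al., 2024] offers another way to handle the irrelevant features.

Our tools are all known, and the contribution is the short route through them.

- Lemma 1 is the method of mixtures [Robbins and Siegmund, 1970], in the form used by [Abbasi-Yadkori et al., 2011]. The width (4) and the form of the leading regret term also come from the latter paper.
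- Lemma 2 is a random-design counterpart of the forced exploration lemma of [Jedra and Proutiere, 2020]. Cutting a path at its last good time is an old device from queueing theory.
- A quadratic bound at the true parameter is standard in M-estimation; see [Negahban et al., 2012].
- Summing confidence widths over play counts is routine for UCB methods. See [Kveton et al., 2015] for an analysis with gaps that vary between rounds.

## 2 Learning Model and Statistical Tools

### 2.1 Learning Model

There are $M$ items and a set of users $\mathcal U\subset\{0,1\}^d$. Round $t$ has three steps.

1. The environment chooses a nonempty set $C_t$ of available items, possibly using the past. The learner decides whether to force an item, and which one (Section 3). Let $\mathcal F_t$ be the $\sigma$-field of everything so far.
2. A user $x_t\in\mathcal U$ arrives and is assigned an item $a_t\in C_t$. Let $\mathcal G_t$ be the $\sigma$-field at this point.
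3. The payoff $y_t\in\{0,1\}$ is revealed.

Item $j$ has a coefficient vector $\beta^j$, relevant features $J^j=\{k:\beta^j_k\ne0\}$, and click probability $f_j(x)=\sigma(x'\beta^j)$, where $\sigma(z)=e^z/(1+e^z)$. The regret of round $t$ is

$$r_t=\max_{j\in C_t}f_j(x_t)-f_{a_t}(x_t).$$

### 2.2 Logistic Trimming

Fix a bounded parameter set $\Theta\subset\mathbb R^d$. For a sample of $n$ pairs $(x,y)$, put

$$L(\beta)=\sum_{(x,y)}\Big(y\,x'\beta-\log(1+e^{x'\beta})\Big),\qquad D_k=\sup_{\beta\in\Theta}L(\beta)-\sup_{\beta\in\Theta,\ \beta_k=0}L(\beta),\tag{1}$$

with $\sup\emptyset=-\infty$. Logistic Trimming returns $\{k:D_k\ge\rho_n\}$ if $n\ge d$, and $\emptyset$ otherwise. We allow any penalty that is positive for $n\ge2$ and satisfies

$$\rho_n/\log n\to\infty,\qquad \rho_n/n\to0 .\tag{2}$$

In CLI, $\rho_n=nR_n$ is of order $(\log n)^{1+\varepsilon}$.

## 3 Heterogeneity-Sensitive Bandit

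**Stored Samples and Forced Rounds**

Besides the full history, HSB keeps a *stored sample* for each item $j$. After round $t$ this sample has size $n_{j,t}$ and Gram matrix $V_{j,t}=\sum xx'$, and Logistic Trimming applied to it returns $\hat J_{j,t}$. Given constants $\gamma,c_0>0$, item $j$ is *qualified* in round $t$ if

$$\gamma I+V_{j,t-1}\succeq c_0(1+n_{j,t-1})I .\tag{3}$$

Each item also has a counter, initially zero. Let $Q=\{\lceil i^b\rceil:i\ge1\}$ with $b>2$. In round $t$, the first applicable rule is used.

1. If some available item has a positive counter, assign such an item and lower its counter by one.
2. If $t\in Q$ and some available item is unqualified, assign one such item, drawn uniformly, and set its counter to $d-1$.
3. Assign an available item of largest index, as defined below.

Rounds using rule 1 or 2 are *forced*, and the others are *UCB rounds*. At most $dT^{1/b}$ of the first $T$ rounds are forced. The pair $(x_t,y_t)$ joins the stored sample of $a_t$ if the round is forced or $a_t$ is qualified.

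We also consider a variant, HSB⁺. It drops rule 2. Instead, at the start of the $i$-th round of $Q$, it sets the counter of item $1+(i\bmod M)$ to $d$. The bound $dT^{1/b}$ still holds.

**Groups and Indices**

For item $j$, the current group consists of the users who agree with $x_t$ on $\hat J_{j,t-1}$. Let $N_j$ count all past assignments of $j$ to members of this group. The *index* of $j$ is the mean payoff of these assignments (zero if there are none) plus a width. The *default width* is

$$\alpha\sqrt{\Lambda/(1+N_j)},\qquad \Lambda=\log\Big(1+\sum_{k\in C_t}N_k\Big),\qquad\alpha>0 .$$

For the regret bound, CLI use instead $w(N_j)$, where $w(0)=\infty$ and

$$w(N)^2=\frac{N+1}{N^2}\log\big(eA^2(N+1)\big),\qquad A=\frac{2^KM}{\delta},\qquad K=\#\bigcup_jJ^j .\tag{4}$$

**Conventions**

Where the displays of CLI are ambiguous or misprinted, we follow their prose and proofs.

- $J^j$ is the support of $\beta^j$. The criterion penalizes the *negative* log-likelihood, since the printed sign would select nothing. The stated order of $R_n$ is taken as exact.
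- The parameter set and the covariates are bounded.
- Regret is measured against the best available item.
- The flag in their Algorithm 2 marks the current round as a UCB round. Their regularizer $\beta$ is our $\gamma$.
- $C_t$ is chosen before $x_t$, so that forced rounds see independent users, as their Condition 3 requires.

## 4 Regret Analysis

**Condition 1.** Each $\beta^j$ lies in $\Theta$, and $P(y_t=1\mid\mathcal G_t)=f_{a_t}(x_t)$.

**Condition 2.** The users are identically distributed, $x_t$ is independent of $\mathcal F_t$, and $E(x_1x_1')\succeq c_0I$.

**Theorem 1.** *Assume Conditions 1 and 2, and fix an item $j$.*

*(a) For HSB or HSB⁺ with either width, almost surely on $\{n_{j,t}\to\infty\}$ we have $\hat J_{j,t}=J^j$ for all large $t$.*

*(b) If HSB uses its default width and $j\in C_t$ for all large $t$, then $n_{j,t}\to\infty$ almost surely. Hence*

$$P(\hat J_{j,t}=J^j\text{ eventually})=1 .$$

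Some availability hypothesis is implicit in CLI, since an item that is never offered yields no data. Part (a) places no restriction on the available sets.

Let $\Delta_M$ and $\Delta_m$ be the largest and the smallest nonzero value of $|f_j(x)-f_k(\tilde x)|$ over all items and users. We assume that a nonzero value exists, since otherwise there is no regret. Let $\mathcal E$ be the event that $n_{j,t}\to\infty$ for every item $j$ that is available in infinitely many UCB rounds.

**Theorem 2.** *Assume Conditions 1 and 2, let $\delta,\delta_2\in(0,1)$, and run HSB or HSB⁺ with the width (4). There is a deterministic $T_0$ such that, on $\mathcal E$ and outside an event of probability at most $\delta+M\delta_2$, for all $T$,*

$$\sum_{t=1}^Tr_t\le2^KM\left(3\Delta_M+\frac{16}{\Delta_m}\log\frac{2^{K+1}M}{\Delta_m\delta}\right)+\Delta_M\big(T_0+dT^{1/b}\big).\tag{5}$$

*In particular, (5) holds with probability at least $1-\delta-M\delta_2$ whenever $P(\mathcal E)=1$. For HSB⁺, $P(\mathcal E)=1$ always.*

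The constant $T_0$ may depend on the environment and on all parameters. Because $\Delta_M<1$, the last term of (5) is at most $dT^{1/b}$ for all large $T$. Thus (5) implies the bound displayed in CLI, whatever nonnegative value its additive constant takes.

The proof in CLI asserts that every item's sample grows without bound, which would give $P(\mathcal E)=1$. The next section shows that this is a real hypothesis for HSB.

## 5 A Counterexample

Take $d=M=2$ and $\Theta=[-3,3]^2$, with both items always available. The user is $v=(1,1)'$ with probability $\epsilon$ and $u=(1,0)'$ otherwise. Let $\beta^1=0$ and $\beta^2=(-\log3,\,2\log3)'$, so that

$$f_1\equiv\tfrac12,\qquad f_2(u)=\tfrac14,\qquad f_2(v)=\tfrac34 .$$

The matrix $E(x_1x_1')$ is positive definite, and its smallest eigenvalue is at most $\epsilon$. Let $c_0$ be any positive number below that eigenvalue.

**Proposition 1.** *Fix $\delta\in(0,1)$ and $\gamma>0$. If $\epsilon$ is small enough, then with probability at least $1-\delta$, HSB with the width (4) has $T^{-1}\sum_{t\le T}r_t\to\epsilon/4$.*

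With $\delta=\delta_2=0.1$, this contradicts Theorem 2 of CLI as printed. The cause is that the width (4) does not grow with time. Item 2 is abandoned before it meets $v$, and it stays qualified, so it is never forced. The proof is in Appendix A.2.

## A Appendix

### A.1 Proofs of Theorems 1 and 2

We first isolate what the selection argument needs from the algorithm. Below, $\xi_t$ indicates that observation $t$ is stored, and $\phi_t$ that it is a fresh draw.

**Condition 3.** There are $\sigma$-fields $\mathcal F_t\subset\mathcal G_t\subset\mathcal F_{t+1}$. The vectors $x_t\in\mathbb R^d$ are uniformly bounded, and $\phi_t,\xi_t,y_t\in\{0,1\}$ with $\phi_t\le\xi_t$. The variable $\phi_t$ is $\mathcal F_t$-measurable, $(x_t,\xi_t)$ is $\mathcal G_t$-measurable, and $y_t$ is $\mathcal F_{t+1}$-measurable. Write $n_t=\sum_{s\le t}\xi_s$ and $V_t=\sum_{s\le t}\xi_sx_sx_s'$. For some $\beta^*\in\Theta$ and $c_0,\gamma>0$:

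- (i) $P(y_t=1\mid\mathcal G_t)=\sigma(x_t'\beta^*)$ on $\{\xi_t=1\}$;
- (ii) $E(x_tx_t'\mid\mathcal F_t)\succeq c_0I$ on $\{\phi_t=1\}$;
- (iii) $V_{t-1}\succeq(c_0n_t-\gamma)I$ on $\{\xi_t=1,\ \phi_t=0\}$.

**Theorem 3.** *Assume Condition 3, and let $\hat J_t$ be the output of Logistic Trimming on the pairs $(x_s,y_s)$ with $s\le t$ and $\xi_s=1$. Almost surely on $\{n_t\to\infty\}$, we have $\hat J_t=\{k:\beta^*_k\neq0\}$ for all large $t$.*

We deduce Theorems 1 and 2 now. The two lemmas and the proof of Theorem 3 follow, and use neither deduction.

*Proof of Theorem 1.* (a) Let $\xi_t$ indicate that round $t$ is stored for $j$, and $\phi_t$ that $j$ is forced in round $t$. Conditions 1 and 2 give (i) and (ii). An unforced observation is stored only if (3) holds, which gives (iii). Apply Theorem 3.

(b) Suppose that $n_{j,t}$ stays bounded. From some round on, $j$ is then never forced, and it is either always unqualified or always qualified.

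In the first case, rule 2 is used infinitely often. Otherwise the counters would be refilled only finitely often, so rule 1 would be used only finitely often, and then every large $t\in Q$ would trigger rule 2. Each late use of rule 2 picks $j$ with conditional probability at least $1/M$. By the conditional Borel–Cantelli lemma, this case has probability zero.

In the second case, every late assignment of $j$ would be stored, so $j$ is assigned only a finite number $\nu$ of times. There are infinitely many UCB rounds and finitely many users. Hence some item $k$ is assigned to the same user in infinitely many UCB rounds. Along these rounds $N_k\to\infty$ and $\Lambda\to\infty$, so the index of $j$ minus the index of $k$ is at least

$$\alpha\sqrt\Lambda\,\big((1+\nu)^{-1/2}-(1+N_k)^{-1/2}\big)-1\to\infty .$$

This contradicts the choice of $k$ in those rounds. □

*Proof of Theorem 2.* There is no regret if $M=1$ or $K=0$. We may therefore assume $A\ge4$, so that $\ell:=\log(2A/\Delta_m)\ge\log8$.

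Let $\tau$ be the supremum of the UCB rounds $t$ in which $\hat J_{j,t-1}\ne J^j$ for some $j\in C_t$, with $\tau=0$ if there are none. By Theorem 1(a), $\tau<\infty$ almost surely on $\mathcal E$. Choose $T_0$ with $P(\mathcal E\cap\{\tau>T_0\})\le M\delta_2$. The first $T_0$ rounds and the forced rounds together cost at most the last term of (5).

The true set $J^j$ partitions $\mathcal U$ into at most $2^K$ groups, and $f_j$ is constant on each. For each such group $g$, apply Lemma 1 to $y_t$, with the filtration $(\mathcal G_t)$ and the indicator of $\{a_t=j,\ x_t\in g\}$. Outside an event of probability at most $2^KM/A=\delta$, for all pairs $(j,g)$ and all counts $N\ge1$ that are reached,

$$\big|\text{mean payoff of the first $N$ assignments of $j$ to $g$}-f_j(g)\big|\le w(N)/2 .\tag{6}$$

Assume (6) and $\tau\le T_0$. Consider a UCB round $t>T_0$ with $r_t>0$, so that $r_t\ge\Delta_m$. Let $N$ be the count of the assigned pair $(j,g)$ before this round. The best available item has index at least its click probability, and $j$ has index at most $f_j(g)+\frac32w(N)$. Hence $r_t\le\frac32w(N)$.

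Suppose $N\ge3$ and put $q=(N-1)r_t^2$. Then $N+1\le2(N-1)\le2q/\Delta_m^2$. Using $N^2-1\le N^2$ and $\log(ez)\le z$, we get

$$q\le\frac94\log\frac{2eA^2q}{\Delta_m^2}=\frac94\Big(2\ell+\log8+\log\frac{eq}{16}\Big)\le\frac94\Big(3\ell+\frac q{16}\Big).$$

Thus $q\le\frac{432}{55}\ell\le8\ell$. It follows that $r_t\le\sqrt{8\ell/(N-1)}$ and $N-1\le8\ell/\Delta_m^2$.

For a given pair, each value of $N$ occurs in at most one assignment, and $N=0,1,2$ cost at most $\Delta_M$ each. The rounds under consideration therefore contribute, for that pair, at most

$$3\Delta_M+\sum_{1\le i\le8\ell/\Delta_m^2}\sqrt{8\ell/i}\ \le\ 3\Delta_M+\frac{16\ell}{\Delta_m}.$$

Summing over the at most $2^KM$ pairs gives (5).

Finally, consider HSB⁺ and an item $j$ with $n_{j,t}$ bounded. Its counter is refilled infinitely often and lowered finitely often, so it is eventually always positive. From then on, every round in which $j$ is available is forced. Hence $\mathcal E$ always occurs. □

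**Remark 1.** Theorem 3 contains Theorem 3 of CLI. There $\xi_t\equiv1$, and $\phi_t$ marks the independent draws. Their process allows an arbitrary covariate at time $t$ only if $V_{t-1}+\beta I\succeq c_0(t-2)I$, where $\beta$ is their regularizer. So (iii) holds with $\gamma=\beta+2c_0$. Their conclusion is stated along a subsequence, and ours holds at all large times.

**Lemma 1.** *Let $(\mathcal H_t)$ be a filtration. Let $\chi_t\in\{0,1\}$ be $\mathcal H_t$-measurable, and let $z_t$ be $\mathcal H_{t+1}$-measurable with values in a fixed interval of length $B$. Put*

$$N_t=\sum_{s\le t}\chi_s,\qquad W_t=\sum_{s\le t}\chi_s\big(z_s-E(z_s\mid\mathcal H_s)\big).$$

*For every $A>1$, with probability at least $1-1/A$,*

$$W_t^2\le\tfrac14B^2(1+N_t)\log\big(A^2(1+N_t)\big)\quad\text{for all }t.\tag{7}$$

*Consequently, almost surely (7) holds for some finite random $A$.*

*Proof.* Rescale so that $B=1$. Hoeffding's lemma states that a variable $z$ with values in an interval of length one satisfies $Ee^{\lambda(z-Ez)}\le e^{\lambda^2/8}$. Applied conditionally, it shows that $\exp(2\theta W_t-\theta^2N_t/2)$ is a supermartingale for each real $\theta$. Averaging over a standard normal $\theta$ gives the supermartingale

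$$(1+N_t)^{-1/2}\exp\big(2W_t^2/(1+N_t)\big).$$

By Ville's inequality, a nonnegative supermartingale started at 1 ever exceeds $A$ with probability at most $1/A$. Rearranging gives (7). Letting $A\to\infty$ gives the last claim. □

**Lemma 2.** *Under Condition 3, almost surely on $\{n_t\to\infty\}$, we have $\lambda_{\min}(V_t)\ge c_0n_t-o(n_t)$.*

*Proof.* Let $Z_t=\sum_{s\le t}\phi_s\big(x_sx_s'-E(x_sx_s'\mid\mathcal F_s)\big)$. Apply Lemma 1 to each entry, with the filtration $(\mathcal F_t)$. The right side of (7) increases with the count, and $\sum_{s\le t}\phi_s\le n_t$. Hence $\max_{m\le t}\|Z_m\|=o(n_t)$ in operator norm.

Given $t$, let $m$ be the last $s\le t$ with $\xi_s=1$ and $\phi_s=0$, or $m=0$ if there is none. Then $V_m\succeq(c_0n_m-\gamma)I$, by (iii) if $m\ge1$ and trivially if $m=0$. For $m<s\le t$ we have $\xi_s=\phi_s$, so (ii) gives

$$V_t-V_m\succeq c_0(n_t-n_m)I+Z_t-Z_m .$$

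Adding the two bounds yields $\lambda_{\min}(V_t)\ge c_0n_t-\gamma-\|Z_t\|-\|Z_m\|$. □

*Proof of Theorem 3.* We work almost surely on $\{n_t\to\infty\}$, take $t$ large, and write $n=n_t$. Let $L$ and $D_k$ be as in (1) for the sample at time $t$. The gradient of $L$ at $\beta^*$ is

$$S=\sum_{s\le t}\xi_s\big(y_s-\sigma(x_s'\beta^*)\big)x_s .$$

By (i) and Lemma 1, applied to the coordinates of $y_sx_s$ with the filtration $(\mathcal G_s)$, we have $\|S\|^2=O(n\log n)$.

The covariates and $\Theta$ are bounded. So there is $\kappa>0$ with $\sigma(x_s'\beta)(1-\sigma(x_s'\beta))\ge\kappa$ for all $s$ and all $\beta$ in the convex hull of $\Theta$. On this hull, Lemma 2 gives $-\nabla^2L\succeq\kappa V_t\succeq4cnI$, where $c=\kappa c_0/8$.

Let $\beta\in\Theta$ and $h=\|\beta-\beta^*\|$. By Taylor's formula and the inequality of arithmetic and geometric means,

$$L(\beta)-L(\beta^*)\le\|S\|h-2cnh^2\le\frac{\|S\|^2}{4cn}-cnh^2\le C\log n-cnh^2 ,\tag{8}$$

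where the finite random constant $C$ depends on neither $t$ nor $\beta$.

If $\beta_k^*=0$, the second supremum in (1) is at least $L(\beta^*)$. By (8) and (2),

$$D_k\le C\log n<\rho_n .$$

If $\beta_k^*\ne0$, the first supremum is at least $L(\beta^*)$, and every $\beta$ with $\beta_k=0$ has $h\ge|\beta^*_k|$. By (8) and (2),

$$D_k\ge cn|\beta_k^*|^2-C\log n>\rho_n .$$

There are finitely many $k$, so for all large $t$ exactly the relevant features are kept. □

### A.2 Proof of Proposition 1

Here $A=8/\delta$. Apply Lemma 1 to item 1 with each of the user sets $\{u\}$, $\{v\}$, $\{u,v\}$, and to item 2 with $\{u\}$. With probability at least $1-4/A=1-\delta/2$, the bound (6) holds for all four pairs. Assume that it does.

Whatever features are selected for item 1, its index lies in $(\frac12,\ \frac12+\frac32w(N_1)]$.

As long as item 2 has been assigned only to $u$, its likelihood does not involve the second coefficient, so feature 2 is not selected. The users $u$ and $v$ then share one index for item 2, and this index is at most $\frac14+\frac32w(N_2)$.

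We now choose three constants that depend only on $\delta$.

- Choose $H_2$ with $w(H_2)\le\frac16$.
- For counts up to $H_2$ an index has finitely many possible values. Choose $\eta>0$ such that none of them lies in $(\frac12,\frac12+\eta]$.
- Choose $H_1$ with $\frac32w(H_1)\le\eta$.

Let $H=H_1+H_2$ and $\epsilon\le\min\{\delta/(2H),\ \gamma/(H+1)\}$. Since $c_0<\epsilon$, an item with at most $H$ stored observations satisfies (3). In particular, the first $H$ rounds are UCB rounds. With probability at least $1-\delta/2$, the user is $u$ in all of them. Assume this too.

Suppose that the index of item 2 exceeds $\frac12$ at the start of each of the rounds $1,\dots,H+1$. Its count then stays below $H_2$, so its index in fact exceeds $\frac12+\eta$. Item 1 is therefore assigned at most $H_1$ times in the first $H$ rounds. This accounts for fewer than $H$ assignments, a contradiction.

Hence, after at most $H$ rounds, the index of item 2 is at most $\frac12$ for both users. Item 2 is never assigned again: it loses every UCB round to item 1, and it remains qualified, so it is never forced. From then on each visit of $v$ costs $\frac14$ and each visit of $u$ costs nothing. The strong law of large numbers gives $T^{-1}\sum_{t\le T}r_t\to\epsilon/4$. □
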